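# Inference in Probabilistic Description Logics: PEXP-Completeness without Negation, Undecidability without a Domain Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in credal $\mathcal{ALC}$ is known to be **PEXP**-complete when the domain size is given in binary. We show that conjunction and existential restriction already reach this complexity, with positive evidence, no conditional assessments, and all probabilities equal to $1/2$. We also show that inference in credal $\mathcal{ALC}$ is undecidable, even approximately, when the domain is finite but its size is unconstrained.

## 1 Introduction

This paper asks how little of a probabilistic description logic is needed to make inference exponentially hard. Consider the terminology

$$P(\mathsf{Router})=P(\mathsf{Server})=P(\mathsf{linksTo})=1/2,$$
$$\mathsf{Gateway}\equiv\mathsf{Router}\sqcap\exists\mathsf{linksTo}.\mathsf{Server}.$$

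For a network of $N$ devices we may want the probability of $\mathsf{Gateway}(a)$ given $\mathsf{Gateway}(b)$. Every basic fact in this model is a fair coin, and nothing is negated. Such models offer no apparent way to state constraints, since adding facts never falsifies an assertion.

Cozman and Polastro [4] proved that inference in *credal* $\mathcal{ALC}$, or CR$\mathcal{ALC}$, is **PEXP**-complete when $N$ is written in binary. Their reduction uses negation and universal restrictions to force the domain to be a tiled torus. In Section 3 we prove the same completeness result for terminologies like the one above, and the reduction rests on an exact cancellation between probabilities.

In Section 4 we remove another hypothesis of their theorem, namely that $N$ is known. They left the complexity of this case open. We show that it is complete for the recursively enumerable languages. The longer proofs are in the appendices.

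## 2 Probabilistic description logics and their positive fragment

We first discuss the closest results. Theorem 2 of [4] extends **PEXP**-completeness upwards to the logic CR$\mathcal{HO}_r\mathcal{IQ}$ and downwards to CR$\mathcal{EL}$, whose constructors are conjunction and existential restriction. The downward extension recovers negation from the assessments $P(C'|C)=0$ and $P(C'|\neg C)=1$. Cozman and Mauá [3] later excluded conditional assessments for this very reason. In their framework $\mathcal{ALC}$ is **PEXP**-complete for binary $N$, and $\mathcal{EL}$ with positive assertions is **PP**-complete for unary $N$. To our knowledge, no exponential lower bound was known for the latter language with binary $N$.

There are exponential lower bounds for other relatives of $\mathcal{EL}$. They concern knowledge bases that do state constraints, either statistical conditionals [1] or inclusions with inverse or functional roles over a fixed domain [13].

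As for varying domains, Jaeger [9] gave decidability and undecidability results for relational Bayesian networks over infinite domains. Grove, Halpern and Koller [5] studied the undecidability of limiting conditional probabilities in full first-order logic, where finite satisfiability is already undecidable. That source of undecidability is absent from $\mathcal{ALC}$.

We now fix definitions, following [4]. A *terminology* is an acyclic collection of definitions $C\equiv D$ and assessments $P(A)=\alpha$, $P(r)=\beta$, with rational values. Each concept name or role name has exactly one definition or assessment. (CR$\mathcal{ALC}$ also permits conditional assessments, which our reductions do not use.) Concepts are built with $\neg,\sqcap,\sqcup,\exists r,\forall r$.

On a domain of size $N$, the ground facts $A(x)$ and $r(x,y)$ for assessed names are independent and have the stated probabilities. They determine the extensions of all concepts. Distinct individuals denote distinct elements. These conventions, with $N$ known, fall under the *Bayesian assumption* of [4].

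An *inference* is a probability $Q=P(A_0(a_0)|\mathcal A)$, where the Abox $\mathcal A$ is a set of concept assertions. The problem $\mathsf{INF}_B(Q)$ asks whether $Q>1/2$. We use compound concepts in assertions, as definitions can name them. We also identify a concept with its extension, and write $|C|$ for its cardinality.

A terminology is *positive* if its assessments are unconditional and its definitions use only $\sqcap$ and $\exists r$. Assertions over a positive terminology are never negated. A terminology is *fair* if every assessment has value $1/2$. Its *depth* is the largest nesting of restrictions after definitions are unfolded.

## 3 Complexity without negation

A language is in **PEXP** if its members are exactly the inputs on which some exponential-time nondeterministic machine has more accepting than rejecting computations. Our main result is the following.

**Theorem 1** *If $N$ is given in binary, $\mathsf{INF}_B(Q)$ is **PEXP**-complete under polynomial-time many-one reductions for fair positive terminologies of depth four.*

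Hence every logic between this fragment and CR$\mathcal{HO}_r\mathcal{IQ}$ has **PEXP**-complete inference, by the upper bound in [4, Thm. 2]. If existential restrictions are removed as well, inference becomes polynomial [3, Thm. 1].

The proof, in Appendix A, uses events that prescribe the exact extensions of concepts. Closed extensions are known to give $\mathcal{EL}$ a form of disjunction [11], but positive evidence cannot assert them. The next lemma shows that a positive inference can nevertheless *compare* two such events, with very high precision.

**Lemma 1** *Let $C_j^+,C_j^-$ ($1\le j\le m$) be concepts of a fair positive terminology. Let $K_1,\dots,K_m$ be sets of one to three individuals, with $K_1=\{a_0\}$. For $\varepsilon\in\{+,-\}$ define the events*

$$H^\varepsilon=\{C_j^\varepsilon=K_j\text{ for all }j\},\qquad F=\{K_j\subseteq C_j^+\sqcap C_j^-\text{ for all }j\},$$

*and suppose that $H^+$ and $H^-$ both imply $F$. In polynomial time one can build an inference $Q$ over a fair positive terminology, with depth larger by at most two, such that if*

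$$|P(H^+)-P(H^-)|>2^{m+3}\exp\left(-\frac{N-1}{2^{m+6}}\right),\tag{1}$$

*then $Q-1/2$ has the sign of $P(H^+)-P(H^-)$.*

*Proof.* Add fair roles $s_1,\dots,s_m$ and fair concept names $Z^+,Z^-$. Define

$$V^\varepsilon\equiv\mathop{\sqcap}_j\exists s_j.C_j^\varepsilon,\qquad V\equiv\mathop{\sqcap}_j\exists s_j.(C_j^+\sqcap C_j^-).$$

Let $G^\varepsilon$ be the assertion $(\exists s_1.(Z^\varepsilon\sqcap V^\varepsilon))(a_0)$, let $Z$ be $Z^+(a_0)$, and let $E$ be $F\wedge V(a_0)$. Take

$$Q=P(Z\wedge G^-\mid E\wedge G^+).$$

The query is one positive assertion about $a_0$. The evidence is a set of positive assertions, and it has nonzero probability because it holds when all ground facts are true.

As $Z$ is a fair coin independent of $E\wedge G^-$,

$$(2Q-1)P(E\wedge G^+)=P(E\wedge\neg G^+)-P(E\wedge\neg G^-)-2P(E\wedge Z\wedge G^-\wedge\neg G^+).\tag{2}$$

Condition on an interpretation $\omega\in F$ of the original terminology, and put

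$$\theta=\prod_j(1-2^{-|K_j|})\ge2^{-m},\qquad\theta^\varepsilon=\prod_j(1-2^{-|C_j^\varepsilon|}).$$

The elements $x\ne a_0$ are witnesses for $G^\varepsilon$ independently, each with probability $\theta^\varepsilon/4$.

Suppose $\omega\in H^\varepsilon$. Then $\theta^\varepsilon=\theta$, and $V(a_0)$ has probability $\theta$. Since $K_1=\{a_0\}$, the event $V(a_0)$ involves $s_1$ only at $(a_0,a_0)$, so it is independent of the witnesses $x\ne a_0$. It implies $s_1(a_0,a_0)$ and $V^\varepsilon(a_0)$, and then $a_0$ is a witness exactly when $Z^\varepsilon(a_0)$ holds. Thus

$$P(E\wedge\neg G^\varepsilon\mid\omega)=\kappa,\qquad\text{where }\kappa=\frac\theta2\left(1-\frac\theta4\right)^{N-1}.$$

For the same reason, the last event in (2) is impossible when $\omega\in H^+$.

Suppose instead that $\omega\in F\setminus H^\varepsilon$. Some $C_j^\varepsilon$ strictly contains $K_j$, and $|K_j|\le3$, so $\theta^\varepsilon\ge15\theta/14$. Hence $1-\theta^\varepsilon/4\le(1-\theta/4)(1-\theta/56)$, which gives

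$$P(\neg G^\varepsilon\mid\omega)\le\kappa\,2^{m+1}\exp\left(-\frac{N-1}{2^{m+6}}\right).$$

Average over $\omega$. The right side of (2) differs from $\kappa(P(H^+)-P(H^-))$ by at most $\kappa$ times the right side of (1). □

## 4 Dropping the confined-domain assumption

Suppose now that the domain is only known to be finite. Write $Q_N$ for the value of an inference at size $N$. The upper probability is $\sup_NQ_N$, taken over the sizes at which $Q_N$ is defined, so the decision problem asks whether $Q_N>1/2$ for some $N$. In this section we use all the constructors of $\mathcal{ALC}$.

**Theorem 2** *Deciding whether $Q_N>1/2$ for some $N$ is complete for the recursively enumerable languages in CR$\mathcal{ALC}$ with precise assessments, even for an empty Abox. With one assertion in the Abox, and for any fixed rational $0<\eta<1/2$, no algorithm separates the following cases:*

- *$Q_N\le\eta$ for every $N$;*
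- *$Q_N\ge1-\eta$ for infinitely many $N$.*

Consequently no algorithm approximates the upper probability within any fixed additive error below $1/2$. In particular, the propagation scheme for unconstrained $N$ in [4, Sec. 4.3] can have no such guarantee in general.

Appendix B gives a reduction from Hilbert's tenth problem, which has been used before to show that comparing counts is undecidable [8]. The unknowns are cardinalities of concepts. The difficulty is that an inference averages over all cardinalities, so a solution may carry negligible weight. We arrange that *every* tuple of values receives almost all the posterior mass for suitable $N$. The idea of reading arbitrary tuples from the relative positions of powers of independent bases appears in work of Hieronymi and Schulz on arithmetic theories [7]; see also [10].

## 5 Conclusion

The **PEXP**-completeness of CR$\mathcal{ALC}$ depends neither on negation nor on its probabilistic simulation. It does depend on knowing the domain size, without which inference is undecidable.

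Our reduction for Theorem 1 concerns exact comparison with $1/2$, and it uses polynomially many roles and assertions. We do not know whether positive terminologies remain **PEXP**-hard with a single role or with an empty Abox, nor whether Theorem 2 holds for them.

## A Proof of Theorem 1

Membership follows from [4, Thm. 1]. For hardness, fix a language in **PEXP** and an input. We express its computations as signed tilings, isolate the tilings in a difference of two sums, and realize these sums by events to which Lemma 1 applies. We identify $+,-$ with $1,-1$.

### A.1 Signed tilings

Take a one-tape machine for the language. Modify it to start with three branches, of which two run the original machine and one rejects. The number $\gamma$ of accepting minus rejecting computations is then positive for members and negative for nonmembers.

Let $T$ be an exponential time bound, at least the input length. After reaching its verdict, the machine keeps moving right deterministically, in an accepting or a rejecting state. Put $W=2T+1$ and start the head at the middle of $W$ tape cells.

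We use the usual tiling of a grid with $T$ rows and $W$ columns. The south and north colours of a tile give the content of a cell before and after one step. A content is a symbol or a state-symbol pair. There are three kinds of tiles:

- An inert tile copies a symbol from south to north.
- A transition $(q,a)\to(q',a',D)$ gives a tile with south $(q,a)$, north $a'$, and colour $(q',D)$ on side $D$.
- A receiving tile has south $a$, north $(q',a)$, and colour $(q',D)$ on the side opposite to $D$.

All other sides are blank. In the bottom row, allow only tiles whose south colour is the initial content. In the outer columns, allow only tiles whose outward side is blank. A tile $g$ has $\mathrm{sgn}(g)=-1$ if it is in the top row and its north colour contains the rejecting state, and $\mathrm{sgn}(g)=1$ otherwise. Finally, recolour the bottom and top boundaries blank, keeping distinct tiles distinct. By induction on rows, tilings correspond bijectively to computations.

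Put $M=WT+1$. Give the cell in row $i\in\{0,\dots,T-1\}$ and column $j\in\{1,\dots,W\}$ the *address* $iW+j\in\mathbb Z_M$. At address $0$, allow a single blank tile of sign $1$.

Require the east colour at $p$ to equal the west colour at $p+1$, and the north colour at $p$ to equal the south colour at $p+W$. The requirements that were not already in the grid compare two blank sides. Thus $\gamma$ is the sum, over tilings of $\mathbb Z_M$, of the product of the signs of the tiles. Each of the maps $p\mapsto p+1$ and $p\mapsto p+W$ is a single cycle on $\mathbb Z_M$.

### A.2 Cancellation

We compare twisted and untwisted versions of these cycles. This device is familiar from the Ising ring and from the construction of Cai, Fürer and Immerman [2].

Let $S^\varepsilon$ be the set of *records* $z=(p,g,\sigma_1,\sigma_2,\tau_1,\tau_2)$ such that $g$ is a tile allowed at address $p$, the last four entries are $\pm1$, and

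$$\tau_1\tau_2=\varepsilon\ \text{ if }p=0,\qquad\tau_1=\tau_2=1\ \text{ if }p\ne0.$$

Note that $|S^+|=|S^-|$. Each record has four *ports*:

$$\begin{aligned}
\mathrm{in}_1(z)&=(p,\mathrm{west}(g),\sigma_1),&\mathrm{out}_1(z)&=(p+1,\mathrm{east}(g),\sigma_1\tau_1\,\mathrm{sgn}(g)),\\
\mathrm{in}_2(z)&=(p,\mathrm{south}(g),\sigma_2),&\mathrm{out}_2(z)&=(p+W,\mathrm{north}(g),\sigma_2\tau_2).
\end{aligned}$$

For $\mathbf z=(z_1,\dots,z_k)$, let $\mu(\mathbf z)$ count the triples $(d,x,y)\in\{1,2\}\times\{1,\dots,k\}^2$ with $\mathrm{out}_d(z_x)\ne\mathrm{in}_d(z_y)$. Define

$$Y_k^\varepsilon=\sum_{\mathbf z\in(S^\varepsilon)^k}2^{-\mu(\mathbf z)},\qquad\Delta_k=Y_k^+-Y_k^-.$$

**Lemma 2** *We have $\Delta_k=0$ for $k<M$, and $\Delta_M=4^{1-M^2}M!\,\gamma$. For $k>M$ we have $|\Delta_k|\le|S^+|^k\,4^{M-M^2}$.*

*Proof.* Fix the addresses of $z_1,\dots,z_k$, and suppose that they miss an address $q$. If $q=0$, the same tuples occur in both sums. Otherwise, negate $\tau_1$ in all records at address $0$, and negate $\sigma_1$ in all records at addresses $1,\dots,q-1$. This is a bijection between the tuples in the two sums.

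The bijection negates the last entry of $\mathrm{out}_1$ at addresses $0,\dots,q-1$ and of $\mathrm{in}_1$ at addresses $1,\dots,q-1$. No other port changes. As no record has address $q$, the value of $\mu$ is preserved. So only tuples that cover all addresses contribute to $\Delta_k$, which proves the first claim.

In a covering tuple, choose one record per address. These records alone contribute at least $2(M^2-M)$ to $\mu$. This proves the last claim.

For $k=M$, a covering tuple has one record per address, in one of $M!$ orders. Let $I_{d,p}$ be the indicator that $\mathrm{out}_d$ at $p$ equals $\mathrm{in}_d$ at the next address of the $d$th cycle. Then

$$2^{-\mu}=4^{-M^2}\prod_{d,p}(1+I_{d,p}).$$

Fix the tiles. The tuple enters $\Delta_M$ with sign $\tau_1\tau_2$, where $\tau_1,\tau_2$ are the entries at address $0$. The signed sum of the products over the remaining entries therefore factors as

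$$\prod_{d=1}^2\left(\sum_{J\subseteq\mathbb Z_M}\ \sum_{\tau_d=\pm1}\tau_d\sum_{\sigma_d\in\{\pm1\}^M}\ \prod_{p\in J}I_{d,p}\right).$$

If $J\ne\mathbb Z_M$, the links in $J$ form paths. The innermost sum is then $2^{M-|J|}$ if the colours agree on these links, and $0$ otherwise. It does not depend on $\tau_d$, so $J$ contributes nothing.

If $J=\mathbb Z_M$, the innermost sum is $0$ unless all colours on the cycle agree and $\tau_d$ has one particular value, in which case it is $2$. That value is the product of the tile signs for $d=1$, and it is $1$ for $d=2$.

Hence the displayed expression is four times the product of the tile signs if the tiles form a tiling, and $0$ otherwise. Summing over the tiles gives the formula for $\Delta_M$. □

### A.3 The terminology

Encode records by bit strings of polynomial length, one string per record. A polynomial-size circuit, with the record and $\varepsilon$ as inputs, checks membership in $S^\varepsilon$ and computes the ports as bit strings in a common format.

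Introduce one variable per input and per gate, and fix $\varepsilon$ by a unit clause. This yields, in polynomial time, CNF formulas $\varphi^+,\varphi^-$ over the same variables $X_1,\dots,X_n$, with at most three literals per clause. The satisfying assignments of $\varphi^\varepsilon$ correspond bijectively to $S^\varepsilon$, and each bit of each port is the value of a designated variable. Add the clauses $\{X_i,\neg X_i\}$ to both formulas.

For $d\in\{1,2\}$, a pair of literals $(\ell,\ell')$ is a *$d$-clash* if $\ell$ gives a value to some bit of $\mathrm{out}_d$ and $\ell'$ gives the opposite value to the corresponding bit of $\mathrm{in}_d$.

Let $N=2^h$, with $h$ chosen below, and let $t=n+5$. Use an individual $a_0$, an individual $a_\ell$ for each literal $\ell$, and fair roles $b,r_1,\dots,r_t$.

Introduce a concept $R$, and a concept $B_c$ for each set $c$ of one to three literals. Each of these is defined as a conjunction of its own $h$ fair concept names, so it holds at each element with probability $1/N$. Writing $L_\ell$ for $L_{\{\ell\}}$, define

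$$L_c\equiv\exists b.B_c,\qquad O\equiv R\sqcap L_{X_1}\sqcap L_{\neg X_1},\qquad U^\varepsilon\equiv R\sqcap\mathop{\sqcap}_{c\in\varphi^\varepsilon}L_c.$$

Literals occur here only as subscripts, so the terminology is positive. Let $H^\varepsilon$ be the event that all the following equations hold:

1. $B_c=\{a_\ell:\ell\in c\}$, for every $c$.
2. $R\sqcap L_{X_i}\sqcap L_{\neg X_i}=\{a_0\}$, for $1\le i\le n$.
3. $R\sqcap\exists r_d.O=\{a_0\}$, for $1\le d\le t$.
4. $U^\varepsilon\sqcap L_\ell\sqcap\exists r_d.(U^\varepsilon\sqcap L_{\ell'})=\{a_0\}$, for $d\in\{1,2\}$ and every $d$-clash $(\ell,\ell')$.
5. $U^\varepsilon\sqcap\exists r_d.U^\varepsilon=\{a_0\}$, for $3\le d\le t$.

Enumerate them as $C_j^\varepsilon=K_j$, beginning with an equation from item 2. All these concepts have depth at most two. The number $m$ of equations is polynomial, does not depend on $h$, and is at least $2n+t$. Set

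$$h=4m+4\lceil\log_2M\rceil+100.$$

We now compute $P(H^\varepsilon)$. Item 1 is independent of $R$ and of the roles, and it has a probability $\Gamma\ge(N^{-3}/4)^m$. Assume it holds, and say that $x$ *selects* $\ell$ if $b(x,a_\ell)$. Then $L_c(x)$ says that $x$ selects some literal in $c$. Note also that item 2 gives $O=\{a_0\}$.

At $a_0$, items 2 and 3 say that $R(a_0)$ holds, that $a_0$ selects every literal, and that $r_d(a_0,a_0)$ holds for all $d$. This has probability

$$w=2^{-2n-t}/N.$$

It places $a_0$ in all the concepts of items 4 and 5, for both signs. Hence $H^+$ and $H^-$ imply the event $F$ of Lemma 1.

At $x\ne a_0$, items 2 and 3 say that if $R(x)$ holds, then $x$ selects no complementary literals and has no $r_d$-edge to $a_0$. Subject to this, $x\in U^\varepsilon$ exactly when $R(x)$ holds and $x$ selects a satisfying assignment of $\varphi^\varepsilon$, that is, a record. Each record arises in this way with probability $w$. The probability that $x$ meets items 2 and 3 and lies outside $U^\varepsilon$ is

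$$\pi=1-1/N+(3^n-|S^\varepsilon|)w.$$

This number lies in $[1-1/N,1]$ and does not depend on $\varepsilon$. These events are independent across elements.

Suppose $U^\varepsilon\setminus\{a_0\}$ has $k$ elements, with records $\mathbf z$. Items 4 and 5 now constrain only the $r_d$-edges among these elements, loops included. Item 4 forbids exactly $\mu(\mathbf z)$ edges, and item 5 forbids $(n+3)k^2$ others. Therefore

$$P(H^+)-P(H^-)=\Gamma w\sum_{k=0}^{N-1}\rho_k\,2^{-(n+3)k^2}\Delta_k,\qquad\rho_k=\binom{N-1}{k}\pi^{N-1-k}w^k.\tag{3}$$

### A.4 The leading term

By Lemma 2, the terms of (3) with $k<M$ vanish. Also $M\le N-1$, and $\Delta_M$ has the sign of $\gamma$, with $|\Delta_M|\ge4^{-M^2}$.

We have $\rho_{k+1}/\rho_k\le Nw/\pi\le1$ and $|S^+|\le2^n$. For $k>M$ we have $k^2-M^2\ge k$, so the ratio of the $k$th term to the $M$th has absolute value at most

$$2^{-(n+3)(k^2-M^2)+nk+2M}\le2^{-k}.$$

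These bounds sum to at most $1/2$. Thus (3) has the sign of $\gamma$, and at least half the magnitude of its $M$th term.

Since $\rho_M\ge w^M/4$, $w\ge2^{-2h}$ and $\Gamma\ge2^{-4h^2}$, we obtain

$$|P(H^+)-P(H^-)|\ge\Gamma w^{M+1}2^{-(n+5)M^2-3}\ge2^{-10h^2M^2}.$$

The choice of $h$ gives

$$(N-1)/2^{m+6}\ge2^{h/2+43}M^2\ge12h^2M^2,$$

so (1) holds. Lemma 1 now produces an inference over a fair positive terminology of depth four, with $Q>1/2$ exactly when $\gamma>0$. The terminology, the Abox and the binary expansion of $N$ are all computed in polynomial time. □

## B Proof of Theorem 2

The problem is recursively enumerable because each $Q_N$ can be computed exactly.

For hardness we use the Davis–Putnam–Robinson–Matiyasevich theorem [12]: solvability of polynomial equations in $\mathbb N$ is complete for the recursively enumerable languages. By naming intermediate results, we may take the input to be a system

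$$u_j(\mathbf b)=v_j(\mathbf b)\qquad(1\le j\le J)$$

in unknowns $\mathbf b=(b_1,\dots,b_k)$, where $u_j,v_j$ have degree at most two and coefficients in $\mathbb N$. Notation in this appendix is independent of Appendix A.

### B.1 Tests

Take fair concept names $A,A_1,\dots,A_k,B_1,\dots,B_k$, and call their Boolean combinations *base concepts*. Put

$$n=|A|,\qquad m_i=|A\sqcap A_i|,\qquad b_i=|A\sqcap B_i|.$$

Let $o$ be a role with $P(o)=1$. Probabilities of tests are conditional on the extensions of the base concepts. Every occurrence of a test has its own fresh symbols, so different occurrences are conditionally independent.

*Local tests.* Let $C$ be a base concept, let $q\in(0,1)$ be rational, and let $P(r)=1-q$. Then $\forall r.\neg C$ holds independently at each element with probability $q^{|C|}$. Conjunction multiplies such probabilities and negation complements them. Case distinctions on fresh concept names give rational convex combinations. All three operations preserve independence across elements.

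For any monomial $\nu$ in the quantities $q^{|C|}$, we thus obtain tests with probabilities $(1-\nu)/2$ and $(1+\nu)/2$. Mix such tests with a fair coin. For any rational polynomial $f$ in these quantities, we can then compute a rational $c\in(0,1)$ with $|cf|\le1/2$, and a local test with probability $(1-cf)/2$.

*Global tests.* If $C,C'$ are base concepts and $P(r)=1/2$, then $\forall o.(\neg C\sqcup\forall r.\neg C')$ holds at $a_0$ with probability $2^{-|C||C'|}$. Conjoining such concepts and local tests gives probability $2^{-u}$ at $a_0$, for any polynomial $u(n,\mathbf b)$ of degree at most two with coefficients in $\mathbb N$. Rational convex combinations are again available.

### B.2 The terminology

Let $p_1,\dots,p_k$ be distinct odd primes, and let $D\ge4$ be a power of two exceeding them. Choose an integer $\lambda\ge2k+7$ with $\Lambda=2^\lambda>D$. Define

$$y_i=\frac{p_i^{\,n}}{D^{m_i}},\qquad t_i=1+2^{-b_i},\qquad\Psi=1+\sum_{i=1}^k\frac{(y_i-t_i)^2}{y_i}.$$

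The function $f=\Lambda^{-n}\Psi$ is a polynomial of the permitted kind, because $n-m_i=|A\sqcap\neg A_i|$ and

$$\Lambda^{-n}y_i=(p_i/\Lambda)^n(1/D)^{m_i},\qquad\Lambda^{-n}/y_i=\bigl(D/(\Lambda p_i)\bigr)^n(1/D)^{n-m_i}.$$

Let $T$ be a local test with probability $(1-c\Lambda^{-n}\Psi)/2$. Let $G$ be a global test with probability $2^{-\lambda n^2-\sum_ib_i^2}$.

Put $S=\sum_j(u_j+v_j)$, and choose an integer $s$ with $2^s\ge4J/\eta^2$. Let $G_0,G_1$ be global tests with probabilities

$$g_0=2^{-sS},\qquad g_1=\frac1{2J}\sum_j\left(2^{-s(S+u_j-v_j)}+2^{-s(S-u_j+v_j)}\right).$$

These tests exist because each $S\pm(u_j-v_j)$ has coefficients in $\mathbb N$. Add a concept name $Y$ with $P(Y)=1-\eta/2$, and set

$$E\equiv\forall o.T\ \sqcap\ G\ \sqcap\ \bigl((Y\sqcap G_0)\sqcup(\neg Y\sqcap G_1)\bigr),\qquad Q_N=P(Y(a_0)|E(a_0)).$$

Write $g(\mathbf b)=(1-\eta/2)g_0+(\eta/2)g_1\in(0,1]$. Given the evidence, the probability of $(n,\mathbf m,\mathbf b)$ is proportional to the positive weight

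$$w(n,\mathbf m,\mathbf b)=\binom Nn2^{-\lambda n^2}(1-c\Lambda^{-n}\Psi)^N\,g(\mathbf b)\prod_{i=1}^k\binom n{m_i}\binom n{b_i}4^{-n}2^{-b_i^2}.\tag{4}$$

Given also these counts, $Y(a_0)$ has probability $(1-\eta/2)g_0/g$. If $\mathbf b$ solves the system, then $g_1=g_0$ and this probability is $1-\eta/2$. Otherwise $g_1\ge2^sg_0/(2J)$, and the probability is at most $\eta$. In particular, an unsolvable system gives $Q_N\le\eta$ for all $N$.

### B.3 Selecting a solution

Suppose $\mathbf b^*$ is a solution, and put $t_i^*=1+2^{-b_i^*}$. We use Kronecker's theorem [6, Ch. XXIII]: if $1,\alpha_1,\dots,\alpha_k$ are linearly independent over $\mathbb Q$, then the points $(n\alpha_1,\dots,n\alpha_k)$, $n\in\mathbb N$, visit every nonempty open subset of $(\mathbb R/\mathbb Z)^k$ infinitely often.

By unique factorization, the theorem applies to $\alpha_i=\log_Dp_i$. Hence there is a sequence of integer tuples $(n^*,\mathbf m^*)$, with $n^*\to\infty$, along which $y_i^*\to t_i^*$ for all $i$. Here stars denote values at $(n^*,\mathbf m^*,\mathbf b^*)$, so $\Psi^*\to1$. As $0<\alpha_i<1$, eventually $0\le m_i^*\le n^*$. All estimates below are for sufficiently large $n^*$ in this sequence.

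Choose $N=\lceil n^*\Lambda^{n^*}/c\rceil$. Then

$$n^*\le cN\Lambda^{-n^*}\le n^*+1,\qquad2n^*\le N\le2^{(\lambda+1)n^*}.$$

We show that all other weights together are $o(w^*)$.

*Tuples with $n\ne n^*$.* Since $1-x\ge e^{-2x}$ on $[0,1/2]$, Expression (4) gives

$$w^*\ge\binom N{n^*}2^{-\lambda(n^*)^2-(2k+5)n^*}.$$

As $\Psi\ge1$, the total weight at a given $n$ is at most

$$\binom Nn2^{-\lambda n^2}\exp(-n^*\Lambda^{n^*-n}).$$

Let $d\ge1$. For $n=n^*+d$, the ratio of this total to $w^*$ is at most

$$N^d\,2^{-2\lambda n^*d+(2k+5)n^*}\le2^{-n^*d}.$$

For $n=n^*-d$, use $\binom Nn\le\binom N{n^*}$ and $\Lambda^d\ge3\lambda d$. The ratio is at most

$$2^{2\lambda n^*d-3\lambda n^*d+(2k+5)n^*}\le2^{-n^*d}.$$

The sum of these bounds over $d\ge1$ tends to zero.

*Tuples with $n=n^*$.* We have $1\le y_i^*\le3$ and $1<t_i\le2$. If $|m_i-m_i^*|=d\ge1$, then $y_i\ge4^d$ or $y_i\le3\cdot4^{-d}$. In both cases $(y_i-t_i)^2/y_i\ge d/12$.

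If $m_i=m_i^*$ but $b_i\ne b_i^*$, then $|t_i-t_i^*|\ge2^{-b_i^*-1}$. Since $y_i^*\to t_i^*$, the same summand is then at least $4^{-b_i^*-2}/3$.

Recall that $\Psi^*\to1$. So there is $\delta>0$, independent of $n^*$, such that

$$\Psi-\Psi^*\ge\delta\Bigl(1+\sum_i|m_i-m_i^*|\Bigr)\quad\text{whenever }(\mathbf m,\mathbf b)\ne(\mathbf m^*,\mathbf b^*).$$

For such a tuple, the $N$th power in (4) is at most $e^{-n(\Psi-\Psi^*)}$ times its starred value. Also $\binom n{m_i}\le n^{|m_i-m_i^*|}\binom n{m_i^*}$ and $\binom n{b_i}\le n^{b_i}$. Hence, for a constant $K$ independent of $n$,

$$\frac{w(n,\mathbf m,\mathbf b)}{w^*}\le Ke^{-\delta n}\prod_{i=1}^k(ne^{-\delta n})^{|m_i-m_i^*|}\,n^{b_i}2^{-b_i^2}.$$

The sums over the $m_i$ are bounded geometric series. Each sum over $b_i$ is at most $(n+1)2^{(\log_2n)^2/4}$. The total is at most $e^{-\delta n+O(\log^2n)}$, which tends to zero.

The posterior therefore concentrates on $(n^*,\mathbf m^*,\mathbf b^*)$, and $Q_N\to1-\eta/2$ along the chosen sizes. This proves the second statement of the theorem.

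Finally, to remove the evidence, take a fresh fair concept name $Z$ and define $Y'\equiv(E\sqcap Y)\sqcup(\neg E\sqcap Z)$. For every $N$,

$$P(Y'(a_0))-1/2=P(E(a_0))\,(Q_N-1/2).$$

Hence $P(Y'(a_0))>1/2$ for some $N$ exactly when the system is solvable. □

## References

[1] B. Bednarczyk. Statistical $\mathcal{EL}$ is ExpTime-complete. arXiv:1911.00696, 2019.

[2] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[3] F. G. Cozman and D. D. Mauá. The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence*, 262:96–141, 2018. arXiv:1612.01120.

[4] F. G. Cozman and R. B. Polastro. Complexity analysis and variational inference for interpretation-based probabilistic description logics. *Conf. on Uncertainty in AI*, 2009. arXiv:1205.2652.

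[5] A. J. Grove, J. Y. Halpern, and D. Koller. Asymptotic conditional probabilities: the non-unary case. *Journal of Symbolic Logic*, 61(1):250–276, 1996.

[6] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press, fifth edition, 1979.

[7] P. Hieronymi and C. Schulz. A strong version of Cobham's theorem. *ACM Symp. on Theory of Computing*, 2022.

[8] Y. E. Ioannidis and R. Ramakrishnan. Containment of conjunctive queries: beyond relations as sets. *ACM Transactions on Database Systems*, 20(3):288–324, 1995.

[9] M. Jaeger. Reasoning about infinite random structures with relational Bayesian networks. *Principles of Knowledge Representation and Reasoning*, 1998.

[10] T. Karimov, J. Nieuwveld, and J. Ouaknine. Rich sequences and decidability of arithmetic theories. arXiv:2609.20415, 2026.

[11] C. Lutz, İ. Seylan, and F. Wolter. Ontology-based data access with closed predicates is inherently intractable (sometimes). *Int. Joint Conf. on AI*, 2013.

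[12] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[13] S. Rudolph and L. Schweizer. Not too big, not too small... Complexities of fixed-domain reasoning in first-order and description logics. *Description Logics*, CEUR Workshop Proceedings 1879, 2017.
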